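# A limited-memory variance-reduced quasi-Newton method with dimension-free complexity below the SPIDER rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a limited memory of secant pairs can improve the worst-case complexity of variance reduction for nonconvex finite sums in arbitrary dimension. We show that it can when the component Hessians are bounded and Lipschitz in the Frobenius norm, in mean square. For losses of linear predictors, including the sigmoid and logistic losses, these conditions follow from the usual ones with the same constants. Our method uses only component values and gradients. For $n\lesssim\varepsilon^{-2}$, it finds an $\varepsilon$-stationary point with $O(n^{2/3}\varepsilon^{-5/3})$ oracle calls in expectation, and it stores $O((n\varepsilon^2)^{-1/3})$ vectors. For $n\lesssim\varepsilon^{-1/2}$, momentum reduces the number of calls to $\tilde O(n^{4/5}\varepsilon^{-8/5})$. These bounds do not depend on the dimension, and they improve on both $\sqrt n\,\varepsilon^{-2}$ and $n^{3/4}\varepsilon^{-7/4}$. We prove that they are optimal, up to logarithmic factors, among randomized zero-respecting methods.

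**Keywords:** nonconvex finite sums; stochastic quasi-Newton; limited memory; variance reduction; oracle complexity

**Mathematics Subject Classification:** 90C26, 90C53, 90C60

## 1. Introduction

We study the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$

The losses $f_i$ are accessed through a stochastic first-order oracle (SFO), and $\psi$ is a known smooth regularizer. None of these functions needs to be convex.

Stochastic quasi-Newton methods keep a short list of secant pairs in order to use curvature without forming Hessians [2–4]. Wang, Gao, Zhang, Fu and Wang [1] combine such pairs with variance reduction and momentum. They report clear gains over first-order methods on two nonconvex classification models, but their bound is $O(n^{2/3}\varepsilon^{-2})$. The first-order methods SPIDER and PAGE already achieve $O(n+\sqrt n\,\varepsilon^{-2})$ [5, 6], which is optimal when only the gradients are Lipschitz [7]. A worst-case advantage for secant pairs therefore requires more structure.

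With Lipschitz Hessians, the rate $\tilde O(n\varepsilon^{-3/2}+n^{3/4}\varepsilon^{-7/4})$ is available without any curvature memory [8]. Corresponding lower bounds were obtained recently in [9, 10]. Full component Hessians give $O(n+n^{3/4}\varepsilon^{-3/2})$ [11, 12], at the price of working with $d\times d$ matrices. For $n=1$, gradient methods attain $O(d^{1/4}\varepsilon^{-13/8})$ [13] and $\tilde O(d+d^{1/3}\varepsilon^{-3/2})$ [14]. Deterministic bounds in terms of an effective dimension or eigenvalue decay appear in [15, 16], and dimension-dependent bounds for finite sums appear in [17].

Both models in [1] have a property that is not used in their analysis: each component Hessian has rank one. Its Frobenius norm is therefore equal to its operator norm. This matters because a secant update reduces the squared Frobenius error of a matrix by the square of the error it has just observed [19]. Bounded Frobenius norms thus limit the total error in every dimension. The difficulty is to exploit this with one small memory shared by all components, while the Hessians keep changing.

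Our results are the following.

- We give a limited-memory method with SFO complexity $O(n^{2/3}\varepsilon^{-5/3})$ for $n\lesssim\varepsilon^{-2}$ (Theorem 5.1). If also $n\gtrsim\varepsilon^{-1}$, it performs $O(d)$ arithmetic operations per call on average, so the gain over SPIDER carries over to running time.
- With momentum, the complexity becomes $\tilde O(n^{4/5}\varepsilon^{-8/5})$ for $n\lesssim\varepsilon^{-1/2}$ (Theorem 5.2). For $n=1$, this is a dimension-free rate of $\tilde O(\varepsilon^{-8/5})$.
- We prove a matching lower bound for zero-respecting methods (Theorem 6.1). On our function class, their optimal complexity is therefore
$$\tilde\Theta\left(n+\min\left\{n^{1/2}\varepsilon^{-2},\ n^{2/3}\varepsilon^{-5/3},\ n^{4/5}\varepsilon^{-8/5}\right\}\right).$$

Several ingredients come from earlier work. Hessian approximations were used to reduce gradient variance in [18], and recursive Hessian estimates were used in [11]. Frobenius potentials appear in [13, 19], and [20] uses one to bound the number of directions that must be projected out. Our momentum analysis follows the restarting and averaging arguments of [21, 22] and the nonconvexity certificates of [23]. The lower bound builds on zero-chains [24], their division among components [25], the progress gate of [26], and the insertion of long quadratic chains [10, 27].

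Section 2 states the assumptions. Sections 3 and 4 describe the algorithms, and Section 5 analyzes them. Section 6 proves the lower bound.

## 2. Preliminaries

Write $H_i=\nabla^2f_i$ and $H=\nabla^2f$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ denotes the Frobenius norm. For numbers $c_1,\dots,c_n$, let $\operatorname{rms}c_i=(n^{-1}\sum_ic_i^2)^{1/2}$.

**Definition 2.1.** *A point $x$ is $\varepsilon$-stationary if $\|\nabla F(x)\|\le\varepsilon$. One SFO call at $(i,x)$ returns $(f_i(x),\nabla f_i(x))$.*

**Definition 2.2.** *For $\psi=0$ and $x_{\rm init}=0$, a method is zero-respecting if its queries and its output are supported on coordinates that were nonzero in some previously returned gradient. Subject to this, it may choose points and indices adaptively and at random.*

This class contains all linear-span methods, including SPIDER, the method of [1], and the methods below.

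**Assumption 2.1.** *The initial point satisfies $F(x_{\rm init})-\inf F\le\Delta$.*

**Assumption 2.2.** *Each $f_i$ is $C^2$, and for all $x,y$,*

$$\operatorname{rms}\|H_i(x)\|_{\rm F}\le L,\qquad \operatorname{rms}\|H_i(x)-H_i(y)\|_{\rm F}\le\rho\|x-y\|.$$

**Assumption 2.3.** *The function $\psi$ is $C^2$, and for all $x,y$, we have $\|\nabla^2F(x)\|\le L$ and $\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$.*

Assumption 2.3 involves only operator norms. When $\psi=0$, it follows from Assumption 2.2. We use the dimensionless parameters

$$\chi:=\frac{L^2}{\rho\varepsilon},\qquad\Gamma:=\frac{\rho\Delta}{L\varepsilon},\qquad\text{so that}\qquad\Gamma\chi=\frac{L\Delta}{\varepsilon^2}.$$

**Remark 2.1.** In general, Frobenius constants can exceed operator constants by a factor of $\sqrt d$. If $f_i(x)=\ell_i(a_i^Tx)$, however, then $H_i(x)$ and $H_i(x)-H_i(y)$ are multiples of $a_ia_i^T$, and the two norms agree. Assumption 2.2 then holds with $L=\max_i\|\ell_i''\|_\infty\|a_i\|^2$ and $\rho=\max_i\|\ell_i'''\|_\infty\|a_i\|^3$. This covers the sigmoid and logistic losses of [1]. The regularizers used there are separable, with bounded second and third derivatives, so Assumption 2.3 holds after increasing $L$ and $\rho$ by amounts independent of $d$.

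## 3. Generation of search directions from a limited secant memory

We use the curvature matrix to predict changes in the gradient. It is never inverted, so it needs neither symmetry nor damping. Fix an integer $M\ge1$, and set

$$w=\frac{L}{\rho M},\qquad\lambda=\frac{L}{\sqrt{nM}},\qquad\Lambda=100\lambda,\qquad q=\left\lceil\frac{4(L+4\Lambda)}{\Lambda}\right\rceil.$$

These choices give

$$\frac{M\rho^2w^2}{n}=\frac{L\rho w}{n}=\lambda^2.\tag{3.1}$$

The memory is attached to a base point $x$, initially $x_{\rm init}$. It consists of orthonormal vectors $v_1,\dots,v_k$, with $k\le M$, and the vectors $Bv_1,\dots,Bv_k$. With $P=\sum_jv_jv_j^T$, the matrix $B=BP$ approximates $H(x)P$. Initially, $k=0$ and $B=0$.

Two operations modify $B$. The first is Broyden's secant update along a unit vector $u$:

$$B\leftarrow B+(H(x)u-Bu)u^T.\tag{3.2}$$

The second follows the change in the Hessian by sampling one stored direction per component. Define

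$$Z_i(x,x')=k\,\big(H_i(x')-H_i(x)\big)v_jv_j^T,$$

where $j$ is drawn uniformly from $\{1,\dots,k\}$, independently at each use. Set $Z_i=0$ if $k=0$. Then

$$\mathbb EZ_i=(H_i(x')-H_i(x))P,\qquad\frac1n\sum_i\mathbb E\|Z_i\|_{\rm F}^2\le M\rho^2\|x'-x\|^2.\tag{3.3}$$

To move the base point, we divide the segment to its destination into the fewest equal pieces of length at most $w$. For each piece $[x,x']$, we add $n^{-1}\sum_iZ_i(x,x')$ to $B$.

**Algorithm 1. One inner loop**

**Input:** A point $x$; a function $\Phi$ equal to $F$ or to $F+2\Lambda\|\cdot-z\|^2$ for some $z$; a tolerance $0<\eta\le\Lambda w$. The memory persists between calls.

1. Move the base point to $x$. Set $r=\eta/\Lambda$, $x_0=x$, $g_0=\nabla f(x)$ and $B_0=B$.
2. For $t=0,\dots,q-1$:
   - Set $\hat g_t=g_t+\nabla(\Phi-f)(x_t)$ and $s_t=-(r/q)\hat g_t/\|\hat g_t\|$, with $s_t=0$ if $\hat g_t=0$. Set $x_{t+1}=x_t+s_t$.
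   - Form $\xi_t$ by including each index independently with probability $1/q$.
   - With $y_{i,t}=\nabla f_i(x_{t+1})-\nabla f_i(x_t)-H_i(x_t)Ps_t$, set
$$g_{t+1}=g_t+B_ts_t+\frac qn\sum_{i\in\xi_t}y_{i,t},\qquad B_{t+1}=B_t+\frac qn\sum_{i\in\xi_t}Z_i(x_t,x_{t+1}).$$
3. Let $\tau$ be independent and uniform on $\{0,\dots,q-1\}$. Let $u$ and $v$ be the unit vectors along $P(x_\tau-x)$ and $(I-P)s_\tau$. Apply (3.2) to the stored matrix $B$ at the base point $x$, first with $u$ and then with $v$. Append $v$ to the basis. Omit either operation if its direction is zero.
4. On every $M$th call, reset $k=0$ and $B=0$.

**Output:** The first of the following that applies.

- *Descent:* $x_q$, if $\Phi(x_q)\le\Phi(x)-\eta^2/(8\Lambda)$.
- *Stationary:* $x_\tau$, if $\|\nabla\Phi(x_\tau)\|\le\eta$ and $\Phi(x_\tau)\le\Phi(x)+\eta^2/\Lambda$.
- *Null:* $x$.

**Remark 3.1.** Each product $H_i(x)v$ is computed as the same-sample secant quotient $(\nabla f_i(x+hv)-\nabla f_i(x))/h$, whose error is at most $\sqrt n\rho h\|v\|^2/2$. We prove Lemmas 5.1 and 5.2 for exact products, with constants 3 and 27, and state them with constants 4 and 30. In the methods of Section 4, the number and size of the updates between resets are bounded deterministically, and $r$ is bounded below. The secant errors therefore add a uniform $O(h)$ term to the two inequalities. A sufficiently small $h$, depending only on $n,L,\rho,\varepsilon$, fits within this slack.

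**Remark 3.2.** Apart from moving the base point, Algorithm 1 makes $O(n)$ SFO calls in expectation. Each piece of a move also takes $O(n)$ calls. If $\tau$ is drawn in advance, only $O(M)$ vectors are stored.

## 4. The variance-reduced quasi-Newton method and its momentum version

The basic method is the following procedure with $x=x_{\rm init}$, $\Phi=F$ and $\eta=\varepsilon$.

**Algorithm 2.** $\operatorname{Solve}(x,\Phi,\eta)$

Call Algorithm 1 repeatedly, first at $x$ and then at its latest output. Return the first output of stationary type.

For small $n$, we add momentum by applying the implicit midpoint rule to the frictionless heavy-ball equation. Algorithm 2 solves the implicit equations. Set

$$a=w/4,\qquad K=\lceil4\Lambda a/\varepsilon\rceil,\qquad\zeta=\Lambda a/(1200K).$$

**Algorithm 3. Momentum version**

**Input:** $x=x_{\rm init}$.

1. Set $x_0=\operatorname{Solve}(x,F,\Lambda a/4)$, $p_0=0$ and $y_{-1}=x_0$.
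2. For $j=0,\dots,K-1$:
   - Set $z_j=x_j+p_j/2$ and $\Phi_j=F+2\Lambda\|\cdot-z_j\|^2$.
   - Starting from $y_{j-1}$, apply Solve to $\Phi_j$ successively with $\eta=4\Lambda a,\,2\Lambda a,\,\Lambda a,\dots$, ending with the first $\eta\le\zeta$. Call the result $y_j$.
   - If one of these calls of Solve makes nine descents, interrupt it. Let $e$ be the unit vector along its total displacement. Let $x$ be whichever of $x_0\pm ae$ has the smaller value of $F$, and restart at Step 1.
   - Set $x_{j+1}=2y_j-x_j$ and $p_{j+1}=p_j+4(y_j-z_j)$. If $\|p_{j+1}\|>a$, set $x=x_{j+1}$ and restart at Step 1.

**Output:** $\bar y=K^{-1}\sum_{j=0}^{K-1}y_j$.

## 5. Convergence and complexity analysis

The analysis uses the potential

$$\Psi:=\|B-H(x)P\|_{\rm F}^2+\frac1n\big(\operatorname{rms}\|H_i(x)(I-P)\|_{\rm F}\big)^2,\tag{5.1}$$

evaluated at the base point. The first term measures the bias on the stored subspace, and the second measures the sampling variance outside it. When the memory is empty, $\Psi\le L^2/n=M\lambda^2$. Expectations in Lemmas 5.1–5.3 are conditional on everything that precedes the operation considered.

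**Lemma 5.1.** *One piece of a move increases $\Psi$ by at most $4\lambda^2$ in expectation.*

*Proof.* By (3.3), the matrix $B-H(x)P$ receives an average of $n$ independent centered matrices. Its expected squared Frobenius norm grows by at most $M\rho^2w^2/n=\lambda^2$. The root mean square in (5.1) stays in $[0,L]$ and changes by at most $\rho w$. Hence the second term grows by at most $2L\rho w/n=2\lambda^2$. □

**Lemma 5.2.** *In Algorithm 1, let $e_t=g_t-\nabla f(x_t)$, and let $\delta$ be the decrease of $\Psi$ in Step 3. Then*

$$\mathbb E\|e_\tau\|^2\le r^2\left(6\,\mathbb E\delta+30\lambda^2\right).$$

*Proof.* Put $E=B_0-H(x)P$, and write $B_t-H(x_t)P=E+N_t$. By (3.3), $N_t$ is a martingale starting at zero. Since $r\le w$,

$$\mathbb E\|N_t\|_{\rm F}^2\le q\cdot\frac qn\,M\rho^2(r/q)^2\le\lambda^2.$$

The conditional mean of $(q/n)\sum_{i\in\xi_t}y_{i,t}$ is $\nabla f(x_{t+1})-\nabla f(x_t)-H(x_t)Ps_t$. Therefore

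$$e_t=E(x_t-x)+\sum_{l<t}N_ls_l+m_t,\tag{5.2}$$

where $m_t$ is a martingale whose increment at step $l$ has conditional second moment at most $(q/n)(\operatorname{rms}\|y_{i,l}\|)^2$. Since $\|s_l\|\le r/q$, the middle term of (5.2) has second moment at most $r^2\lambda^2$.

Let $\bar H_{i,l}$ be the mean of $H_i$ over $[x_l,x_{l+1}]$. Then

$$y_{i,l}=H_i(x)(I-P)s_l+(\bar H_{i,l}-H_i(x))s_l-(H_i(x_l)-H_i(x))Ps_l.$$

Set $\nu_l=(q/r)\operatorname{rms}\|H_i(x)(I-P)s_l\|$. Assumption 2.2 gives $\operatorname{rms}\|y_{i,l}\|\le(r/q)(\nu_l+2\rho r)$. Summing over all $q$ steps and using (3.1), we obtain

$$\mathbb E\|m_t\|^2\le r^2\left(2\,\mathbb E\nu_\tau^2/n+8\lambda^2\right).$$

The update along $u$ replaces $E$ by $E(I-uu^T)$, which lowers $\Psi$ by $\|Eu\|^2$. Updating along $v$ and appending it leaves the first term of (5.1) unchanged and lowers the second by $(\operatorname{rms}\|H_i(x)v\|)^2/n$. Because $E=EP$, $\|x_\tau-x\|\le r$ and $\|s_\tau\|\le r/q$, it follows that

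$$\delta\ge\|E(x_\tau-x)\|^2/r^2+\nu_\tau^2/n.$$

The squared norm of (5.2) is at most three times the sum of the squared norms of its terms. Since $\tau$ is independent of the path, this gives $\mathbb E\|e_\tau\|^2\le r^2(6\mathbb E\delta+27\lambda^2)$. □

Lemma 5.2 allows the path to depend on the errors in $B$. If the path runs along an inaccurate direction, Step 3 removes a correspondingly large part of the potential.

**Lemma 5.3.** *The probability of a null output is at most $3/8+(48\,\mathbb E\delta+240\lambda^2)/\Lambda^2$.*

*Proof.* The gradient of $\Phi$ is $(L+4\Lambda)$-Lipschitz, and $\hat g_t=\nabla\Phi(x_t)+e_t$. By the choice of $q$,

$$\Phi(x_{t+1})\le\Phi(x_t)+\frac rq\left(-\|\nabla\Phi(x_t)\|+2\|e_t\|+\frac\eta8\right).\tag{5.3}$$

Condition on Step 2, and let $\bar e=q^{-1}\sum_{t<q}\|e_t\|$. We claim that the conditional probability of a null output is at most $1/4+2\bar e/\eta$.

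We may assume that $2\bar e\le3\eta/4$. Then (5.3) gives $\Phi(x_t)\le\Phi(x)+\eta r$ for all $t$, where $\eta r=\eta^2/\Lambda$. If the descent test fails, summing (5.3) shows that the mean of $\|\nabla\Phi(x_t)\|$ over $t<q$ is at most $\eta/4+2\bar e$. Markov's inequality for $\tau$ proves the claim.

Now take expectations, use $2\|e_\tau\|/\eta\le1/8+8\|e_\tau\|^2/\eta^2$, and apply Lemma 5.2. □

**Lemma 5.4.** *Suppose that, on every run, a method obtains at most $A$ non-null outputs from Algorithm 1 and moves the base point a total distance of at most $D$. Then the expected number of calls of Algorithm 1 is at most $2A+M+D/w$. These calls use $O(n(A+M+D/w))$ SFO calls in expectation.*

*Proof.* Let $W$ be the number of calls, truncated at an arbitrary fixed integer. The moves have at most $W+D/w$ pieces. Initialization and resets add at most $(1+W/M)M\lambda^2$ to $\Psi$. Since $\Psi\ge0$, Lemma 5.1 gives

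$$\mathbb E\sum\delta\le(M+5\,\mathbb EW+4D/w)\lambda^2.$$

By Lemma 5.3 and $\Lambda=100\lambda$,

$$\mathbb EW-A\le\tfrac38\mathbb EW+10^{-4}\left(480\,\mathbb EW+48M+192D/w\right)\le\tfrac12\left(\mathbb EW+M+D/w\right).$$

Rearrange, remove the truncation by monotone convergence, and apply Remark 3.2. □

It remains to count the non-null outputs and the distance traveled. The next lemma provides this count for the momentum version.

**Lemma 5.5.** *Suppose that $\rho Ka\le10^{-7}\Lambda$ and $\rho K^2a^2\le\varepsilon$. One execution of Step 2 of Algorithm 3 has $O(K\log(2K))$ non-null outputs and travels a distance $O(Kw)$, including the move to its restart point. Either it restarts at a point with $F(x)\le F(x_0)-\Lambda a^2/4$, or $\bar y$ is $\varepsilon$-stationary.*

*Proof.* For each $j$, there are $O(\log(2K))$ tolerances. Each has at most nine non-null outputs, of displacement at most $\eta/\Lambda$. The distance traveled for one $j$ is thus at most $72a$. The definitions give

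$$x_{j+1}-x_j=\tfrac12(p_j+p_{j+1}),\qquad z_{j+1}-z_j=p_{j+1},\qquad\|\nabla F(y_j)+\Lambda(p_{j+1}-p_j)\|\le\zeta.\tag{5.4}$$

A step that causes no restart therefore has $\|x_{j+1}-x_j\|\le a$. Since $y_j$ is the midpoint of $[x_j,x_{j+1}]$ and $\|y_j-y_{j-1}\|\le72a$, the final step has length at most $145a$. This proves the first assertion.

By (5.4) and Step 1, $\|\nabla\Phi_j(y_{j-1})\|\le\zeta+4\Lambda a\le8\Lambda a$. Hence each call of Solve in Step 2 starts at a point $y$ with $\|\nabla\Phi_j(y)\|\le2\eta$. There are three ways for Step 2 to end.

*Nine descents occur.* Let $b$ be their total displacement. Then

$$\Phi_j(y+b)-\Phi_j(y)<-\eta^2/\Lambda\le\nabla\Phi_j(y)^Tb+\Lambda\|b\|^2.$$

Subtracting the quadratic term gives $F(y+b)-F(y)-\nabla F(y)^Tb<-\Lambda\|b\|^2$. Thus $e^T\nabla^2Fe<-2\Lambda$ somewhere on $[y,y+b]$. That point is within $(K+72)a$ of $x_0$, so $e^T\nabla^2F(x_0)e\le-\Lambda$. The better of $x_0\pm ae$ lowers $F$ by at least $\Lambda a^2/2-\rho a^3/6\ge\Lambda a^2/4$.

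*The momentum exceeds $a$.* The midpoint quadrature bound and (5.4) give

$$F(x_{l+1})-F(x_l)\le-\frac\Lambda2\left(\|p_{l+1}\|^2-\|p_l\|^2\right)+\zeta\|x_{l+1}-x_l\|+\frac{\rho}{24}\|x_{l+1}-x_l\|^3.$$

Summing over $l\le j$, we obtain

$$F(x_{j+1})-F(x_0)\le-\frac{\Lambda a^2}2+145Ka\zeta+\frac{145^3}{24}\rho Ka^3\le-\frac{\Lambda a^2}4.$$

*No restart occurs.* By (5.4), the mean of the vectors $\nabla F(y_j)$ has norm at most $\Lambda a/K+\zeta\le\varepsilon/2$. All $y_j$ lie within $Ka$ of $x_0$. By Taylor expansion at $\bar y$, this mean differs from $\nabla F(\bar y)$ by at most $\frac{\rho}{2K}\sum_j\|y_j-\bar y\|^2\le\rho K^2a^2/2\le\varepsilon/2$. □

We can now state the two complexity bounds.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold, with $\Gamma\ge1$ and $n\le\chi^2$. Set $M=\lceil(\chi^2/n)^{1/3}\rceil$. Then $\operatorname{Solve}(x_{\rm init},F,\varepsilon)$ returns an $\varepsilon$-stationary point almost surely, stores $O(M)$ vectors, and satisfies*

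$$\mathbb E[\mathrm{SFO}]=O(nM\Gamma)=O\left(\frac{n^{2/3}L^{1/3}\rho^{1/3}\Delta}{\varepsilon^{5/3}}\right).$$

*If $\psi$ and $\nabla\psi$ cost $O(d)$ operations, the expected arithmetic outside the oracle is at most $O(d(1+\chi/n))$ times this bound.*

*Proof.* We have $\chi\le\sqrt nM^{3/2}\le3\chi$. Hence $\Lambda w/\varepsilon=100\chi/(\sqrt nM^{3/2})\ge1$, and the tolerance is admissible. Each descent lowers $F$ by at least $\varepsilon^2/(8\Lambda)$, so we may take

$$A=1+\frac{8\Lambda\Delta}{\varepsilon^2}=1+\frac{800\,\Gamma\chi}{\sqrt{nM}}\le1+800M\Gamma,\qquad D=Aw.$$

Lemma 5.4 gives termination and the SFO bound.

Each sampled matrix $Z_i$ changes one stored vector, at cost $O(d)$. Each inner step and each secant update costs a further $O(Md)$. Since $qM=O(\sqrt nM^{3/2})=O(\chi)$, one call of Algorithm 1 costs $O((n+\chi)d)$ in expectation. □

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold, with $\Gamma\ge1$ and $n\le\sqrt\chi$. Set $M=\lceil C_0(\chi^3/n)^{1/5}\rceil$ for a sufficiently large absolute constant $C_0$. Then Algorithm 3 returns an $\varepsilon$-stationary point almost surely, stores $O(M)$ vectors, and satisfies*

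$$\mathbb E[\mathrm{SFO}]=O\big(nM\Gamma\log(2\chi)\big)=O\left(\frac{n^{4/5}L^{1/5}\rho^{2/5}\Delta}{\varepsilon^{8/5}}\log(2\chi)\right).$$

*Proof.* We have $M\ge C_0\sqrt\chi\ge C_0n$. Thus the quantities

$$\frac{\rho a}{\Lambda}=\frac{\sqrt{n/M}}{400},\qquad\frac{\rho a^2}{\varepsilon}=\frac{\chi}{16M^2},\qquad\frac{\rho\Lambda^2a^4}{\varepsilon^3}\le\frac{40\chi^3}{nM^5}$$

are uniformly small when $C_0$ is large. Since $K\le1+4\Lambda a/\varepsilon$, the hypotheses of Lemma 5.5 hold. Moreover, $\Lambda a/\varepsilon=\Theta((\sqrt\chi/n)^{1/5})$, so $K=O(\Lambda a/\varepsilon)$ and $K=O(M)$.

Each descent in Step 1 lowers $F$ by at least $\Lambda a^2/128$. The stationary output of Step 1 raises $F$ by at most $\Lambda a^2/16$, and the following restart lowers it by at least $\Lambda a^2/4$. The number of such descents and of executions of Step 2 is therefore $O(1+\Delta/(\Lambda a^2))$. By Lemma 5.5 and the identity $\Delta/(\varepsilon a)=4M\Gamma$,

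$$A+D/w=O\left(\Big(K+\frac{\Delta}{\varepsilon a}\Big)\log(2K)\right)=O\big(M\Gamma\log(2\chi)\big).$$

Comparing $x_0\pm ae$ adds $2n$ calls per restart. Lemma 5.4 completes the proof. □

**Remark 5.1.** The bound of Theorem 5.1 is smaller than $\sqrt nL\Delta\varepsilon^{-2}$ by the factor $(\chi^2/n)^{1/6}$. It is smaller than $n^{3/4}L^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4}$ by the factor $(n\chi)^{1/12}$. For the models of [1] with bounded features and $n\asymp\varepsilon^{-1}$, both earlier bounds give $\varepsilon^{-5/2}$ calls. Theorem 5.1 gives $O(\varepsilon^{-7/3})$ calls and $O(d\varepsilon^{-7/3})$ operations, using $O(\varepsilon^{-1/3})$ vectors. This comparison does not include methods that use the data matrix directly, such as coordinate descent.

## 6. A matching lower bound

Throughout this section, $\psi=0$, and $c,C,C_1,\dots$ denote positive absolute constants. The hard instance consists of quadratic chains whose edges are assigned to random components. Gates keep the total weight of the active chains bounded, which controls the Frobenius norm.

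### 6.1. Construction

Fix positive integers $S,\kappa,T$, and put

$$N=2S\kappa,\qquad L_0=\sqrt{nS\kappa^5},\qquad m=9+\lceil\log(\kappa^2S)\rceil.$$

For $x=(x_0,\dots,x_N)$, call $\alpha_s=x_{s\kappa}$, $0\le s\le2S$, the *marked* coordinates. Let $z_j=x_j/\sqrt\kappa$ if $\kappa$ divides $j$, and let $z_j=x_j$ otherwise. Define

$$Q(x)=\frac{\kappa^2}2\sum_{j=1}^N(z_j-z_{j-1})^2+\frac12\sum_{s=0}^{2S}\alpha_s^2.$$

By Cauchy–Schwarz between consecutive marked coordinates, $\|x\|^2\le3\sum_s\alpha_s^2+2\kappa^2\sum_j(z_j-z_{j-1})^2$. Hence $\nabla^2Q\succeq I/3$.

Minimizing $Q$ over the unmarked coordinates leaves $\frac12\alpha^T(I+\mathcal L)\alpha$, where $\mathcal L$ is the path Laplacian. The marked block of $(\nabla^2Q)^{-1}$ is therefore $G=(I+\mathcal L)^{-1}$. Its rows sum to one. The Neumann series about the diagonal of $I+\mathcal L$ shows that $G\ge0$ entrywise and $G_{s+1,s}\ge1/9$.

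Choose a smooth $\omega$ that vanishes on $(-\infty,0]$, with $0\le\omega'\le45$, $\omega'=45$ on $[1,100]$, and $\omega'=0$ on $[101,\infty)$. For $u\in\mathbb R$, set

$$U(x,u)=\omega(\alpha_0+4)+\sum_{s=1}^{2S}\omega(\alpha_s)+\frac{1+\sin u}{2}\sum_{s=S+1}^{2S}\omega(\alpha_s).$$

Both $|U|$ and $|x^T\nabla_xU|$ are at most $C_1S$. Put $C_2=C_1+5$, and fix smooth nondecreasing functions with the following properties.

- $\sigma=0$ on $(-\infty,0]$, and $\sigma=1$ on $[1,\infty)$.
- $\theta_1$ is the identity on $[0,C_2+1]$ and is eventually constant.
- $\theta_2=0$ on $[0,C_2]$, and $\theta_2'=3$ on $[C_2+1,\infty)$.
- $\theta_3(0)=\theta_3'(0)=0$, $\theta_3'=1$ on $(-\infty,-1]\cup[1,2]$, and $\theta_3'=0$ on $[3,\infty)$.

Let $\pi(x)=S\theta_1(\|x\|/S)\,x/\|x\|$, with $\pi(0)=0$.

The variables of the instance are blocks $x^1,\dots,x^T\in\mathbb R^{N+1}$ and scalars $b_1,\dots,b_T$. Write $u_t=b_t/S$, $\gamma_t=\sigma(u_t-1)$ and $\gamma_0=1$. The gates are

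$$\beta_t=\gamma_{t-1}\,\sigma\Big(1-\sum_{j\ge t}\gamma_j^6\Big).$$

If $t_0$ is the first index with $\beta_{t_0}>0$, then $\sum_{j\ge t_0}\gamma_j^6<1$. Consequently,

$$\sum_t\beta_t^6\le2.\tag{6.1}$$

Assign edge $j$ of block $t$ to an independent uniform index $I_{t,j}\in\{1,\dots,n\}$. Obtain $Q_{t,i}$ from $Q$ by multiplying $(z_j-z_{j-1})^2$ by $n\mathbf 1\{I_{t,j}=i\}$. The average of $Q_{t,i}$ over $i$ is $Q$. For a sufficiently large $C_3$, define

$$\hat f_i=\sum_{t=1}^T\Big[\beta_t^m\big(Q_{t,i}(\pi(x^t))-U(x^t,u_t)\big)+S\theta_2(\|x^t\|/S)-C_3mS\,\theta_3(u_t)\Big],$$

and let $\hat f=n^{-1}\sum_i\hat f_i$. Since $U$ and $\theta_3$ are bounded above, $\hat f(0)-\inf\hat f\le CmST$.

### 6.2. Analysis

**Lemma 6.1.** *If $L_0\ge S$ and $TN\le2(L_0S)^2$, then every assignment satisfies Assumption 2.2 with constants $L_1=Cm^3L_0$ and $L_1/S$.*

*Proof.* Fix a point and a unit vector $e$. For a family of functions $R_i$, let $[R]_0,\dots,[R]_3$ be the root mean squares of $|R_i|$, $\|\nabla R_i\|$, $\|\nabla^2R_i\|_{\rm F}$ and $\|\partial_e\nabla^2R_i\|_{\rm F}$.

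The map $x\mapsto(z_j-z_{j-1})_j$ has norm at most 2, and the components partition the edges. Hence $\operatorname{rms}\|\nabla^2Q_{t,i}v\|\le C\kappa^2\sqrt n\|v\|$ for every $v$. The $j$th derivative of $\pi$ has operator norm at most $CS^{1-j}$. Applying the chain rule, and summing over $N+1$ columns to obtain Frobenius norms, gives

$$[Q_t\circ\pi]_j\le CL_0S^{2-j},\qquad0\le j\le3.$$

Each sum in $U$ is separable, so its four quantities are $O(S)$, $O(\sqrt S)$, $O(\sqrt S)$ and $O(1)$. Since $L_0\ge S$, the product rule gives $[U]_j\le CL_0S^{2-j}$ as well.

In the variables $u_l$, the derivatives of $\sum_{l\ge t}\gamma_l^6$ of orders one to three are diagonal tensors with entries $O(\gamma_l^3)$. Their sums of squares are bounded wherever $\sum_{l\ge t}\gamma_l^6\le1$, and elsewhere $\beta_t$ vanishes locally. Thus $[\beta_t]_j\le CS^{-j}$ and $[\beta_t^m]_j\le Cm^3\beta_t^6S^{-j}$. By the product rule and (6.1), the gated terms together contribute at most $Cm^3L_0S^{2-j}$.

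The remaining terms have a block-diagonal Hessian. They contribute at most $Cm\sqrt{TN}/S\le CmL_0$ for $j=2$, and at most $Cm\sqrt N/S^2\le CmL_0/S$ for $j=3$. Integrating the bound for $j=3$ along segments gives the Lipschitz condition. □

**Lemma 6.2.** *If $\|\nabla\hat f\|\le1$ at a point, then $u_T>2$ at that point.*

*Proof.* The radial derivative of $Q\circ\pi$ is nonnegative. If $\|x^t\|\ge(C_2+1)S$, the radial derivative of $\hat f$ in block $t$ is therefore at least $3-C_1S/\|x^t\|>1$. Hence every block lies in the region where $\pi$ is the identity. Taking the inner product of the gradient with $x^t$ gives

$$\beta_t^m\big(2Q(x^t)-C_1S\big)\le\|x^t\|.\tag{6.2}$$

Let $R_t=|Q(x^t)-U(x^t,u_t)|$. We have $\beta_t^mR_t\le CS$ by (6.2), and $R_t\le C\kappa^2S^2$. The choice of $m$ then yields

$$\beta_t^{m-7}R_t=(\beta_t^mR_t)^{1-7/m}R_t^{7/m}\le CS.$$

By (6.1), the derivative of the sum of the gated terms in any $b_l$ has absolute value at most $Cm$, with $C$ independent of $C_3$. Choose $C_3>C+1$. Then no $u_l$ lies in $(-\infty,-1]\cup[1,2]$, so all gates are locally constant.

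Suppose that $u_T\le2$, and let $t-1$ be the last index with $\gamma_{t-1}=1$. Then $t\le T$, $\beta_t=1$ and $|u_t|<1$. By (6.2), $\|x^t\|^2/3\le\|x^t\|+C_1S$, so $\|x^t\|\le C_2S$. The gradient in block $t$ is thus $\nabla Q-\nabla_xU$. It follows that the marked coordinates of this block satisfy

$$\|\alpha-G\nabla_\alpha U\|\le3.$$

The entries of $\nabla_\alpha U$ lie in $[0,90]$, so every $\alpha_s$ lies in $[-3,93]$. In particular, $\partial U/\partial\alpha_0=45$. Whenever $\partial U/\partial\alpha_s\ge45$, we get $\alpha_{s+1}\ge45/9-3=2$, and hence $\partial U/\partial\alpha_{s+1}\ge45$. By induction, $\omega(\alpha_s)\ge45$ for all $s\ge1$. Therefore $\partial\hat f/\partial b_t\le-45\cos(1)/2<-1$, a contradiction. □

Call a coordinate *discovered* once it has been nonzero in a returned gradient.

**Lemma 6.3.** *A zero-respecting method that almost surely discovers $b_T$ makes at least $nS\kappa T/2$ calls in expectation over its randomness and the assignment.*

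*Proof.* The gradient of $Q_{t,i}\circ\pi$ at $x$ is a linear combination of $\nabla Q_{t,i}(x)$ and $x$. Also, $\omega(0)=\omega'(0)=\theta_3'(0)=0$, and $\gamma_t$ vanishes near $b_t=0$. These facts have three consequences.

- For $t\ge2$, no coordinate of block $t$ is discovered before $b_{t-1}$.
- For $j\ge1$, discovering $x^t_j$ requires a query to component $I_{t,j}$ made after $x^t_{j-1}$ is discovered.
- The coordinate $b_t$ is discovered only after $x^t_{S\kappa}$.

Fix $t$ and $1\le j\le S\kappa$. Count the queries after the discovery of $x^t_{j-1}$, up to and including the first one with index $I_{t,j}$. Condition on the method's randomness and on the other assignments. Before that last query, all answers agree with those for the instance in which this edge is deleted. The index $I_{t,j}$ is independent of that run, so the expected count is at least $n/2$. These $S\kappa T$ intervals of queries are disjoint, and their expected lengths add. □

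**Theorem 6.1.** *Suppose that $C\log^4(2+\chi)\le\Gamma\le\chi^{4/3}$, and let $n\ge1$. Consider a zero-respecting method that almost surely returns an $\varepsilon$-stationary point on every instance satisfying Assumptions 2.1–2.3 with $\psi=0$. On some such instance,*

$$\mathbb E[\mathrm{SFO}]\ge cn+\frac{c\,\Delta}{\log^4(2+\chi)}\min\left\{\frac{n^{1/2}L}{\varepsilon^2},\ \frac{n^{2/3}L^{1/3}\rho^{1/3}}{\varepsilon^{5/3}},\ \frac{n^{4/5}L^{1/5}\rho^{2/5}}{\varepsilon^{8/5}}\right\}.$$

For fixed $L,\rho,\Delta$, the hypothesis holds for all sufficiently small $\varepsilon$, uniformly in $n$.

*Proof.* The minimum, multiplied by $\Delta$, equals $n\Gamma\mu$, where

$$\mu=\min\{\chi/\sqrt n,\ (\chi^2/n)^{1/3},\ (\chi^3/n)^{1/5}\}.$$

If $n\ge\sqrt\chi$, take $\kappa=1$ and $S=\lceil(\chi^2/n)^{1/3}\rceil\le n$. Otherwise, take $S=\lceil\sqrt\chi\rceil$ and $\kappa=\lceil(S/n)^{1/5}\rceil$. Put $X=L_0S$. In both cases, $L_0\ge S$ and $m=O(\log(2+\chi))$. If $n\le\chi^2$, then $\chi\le X\le24\chi$. If $n>\chi^2$, then $S=\kappa=1$ and $X=\sqrt n$. In all cases, $X\ge\chi$ and $S\kappa\chi/X\ge\mu/24$.

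Let $T=\lfloor c\Gamma\chi/(m^4X)\rfloor$, and first suppose that $T\ge1$. Since $T\le\Gamma\le X^{4/3}$ and $N\le2X^{2/3}$, Lemma 6.1 applies. Set

$$f_i(x)=\varepsilon\ell\,\hat f_i(x/\ell),\qquad\ell=\varepsilon L_1/L.$$

The two constants of Assumption 2.2 become $L$ and $L^2/(\varepsilon L_1S)\le L^2/(\varepsilon\chi)=\rho$. The initial gap is at most $Cm^4\varepsilon^2XT/L$, which is at most $\Delta$ for small $c$. By Lemma 6.2, the method must discover $b_T$. By Lemma 6.3, some fixed assignment forces at least $nS\kappa T/2\ge cn\Gamma\mu/m^4$ calls in expectation.

If $T=0$, the lower bound on $\Gamma$ forces $n>\chi^2$, and then $n\Gamma\mu=O(n)$. It remains to prove the bound $cn$. Take $d=1$ and $f_i(x)=Lx^2/2-2n\varepsilon x\,\mathbf 1\{i=I\}$, with $I$ uniform. The gap is $2\varepsilon^2/L\le\Delta$, and the origin is not $\varepsilon$-stationary. The method cannot leave the origin until it queries $I$, which takes at least $n/2$ calls in expectation. □

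Theorem 6.1 is matched, up to logarithmic factors, by SPIDER for $n\ge\chi^2$, by Theorem 5.1 for $\sqrt\chi\le n\le\chi^2$, and by Theorem 5.2 for $n\le\sqrt\chi$.

## 7. Conclusions

Under Frobenius smoothness, a limited secant memory improves the exponents of nonconvex finite-sum optimization without any dependence on the dimension. The bounds also show when the three ingredients combined in [1] suffice for the optimal zero-respecting rate. Variance reduction alone suffices for $n\gtrsim\varepsilon^{-2}$. Adding secant updates gives the optimal rate down to $n\asymp\varepsilon^{-1/2}$, and adding momentum covers smaller $n$.

The lower bound does not cover methods that probe undiscovered coordinates. It concerns the whole class in Assumption 2.2, so linear predictors may admit faster methods. We have not shown that the memory size is optimal, and we have not tested the algorithms numerically.
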